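# Which Balls of Strings Can Be Learned from Membership Queries?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balls of strings for the edit distance cannot be learned with polynomially many membership and equivalence queries, but the known proof only uses balls of radius 0. We determine how large the radius must be for learning to become possible. Fix an alphabet of $q$ letters, and take a centre of length $n$ and a radius $(1-1/q-\epsilon)n$, with $\epsilon$ small. For $q\ge3$, the number of queries needed is $2^{n\cdot 2^{-\Theta(1/\epsilon^2)}}$, up to a polynomial factor. For $q=2$, the term $1/\epsilon^2$ becomes $1/\epsilon$, up to a factor $\log^4(1/\epsilon)$. The upper bounds use a deterministic Learner and membership queries only. The lower bounds allow randomisation and equivalence queries with balls as hypotheses. The same estimates apply to the capacity of list decoding from edit errors, which vanishes at $1-1/q$ and is exponentially small just below.

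**Keywords:** Language learning, Query learning, Edit distance, Covering codes, List decoding.

## 1 Introduction

Three facts frame the problem of learning a ball for the edit distance [1] from queries [2]:

- Polynomially many membership and equivalence queries are not enough, as de la Higuera, Janodet and Tantini proved [3, Theo. 3].
- The same authors observe that membership queries suffice once one string of the ball is known.
- An Oracle that corrects wrong strings makes good balls learnable [4].

The first fact is proved by hiding a single string, so it says nothing about the geometry of the edit distance. At the other extreme, over $q$ letters, a ball of radius $(1-1/q)n$ around a string of length $n$ contains some constant string $a^n$, and is therefore easy. We study the radii in between.

For the Hamming distance the answer is classical. Finding a member of a ball of radius $(1-1/q-\epsilon)n$ takes about $2^{\Theta(\epsilon^2n)}$ queries, which is polynomial only within $O(\sqrt{n\log n})$ of the trivial radius.

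We show that for the edit distance the polynomial range is much wider, and that it depends on the alphabet. Its width is of order $n/\sqrt{\log n}$ for each fixed $q\ge3$, and it is $n/(\log n)^{1+o(1)}$ for $q=2$. In particular, when $q\ge3$, an explicit list of $O(n^3)$ strings comes within distance $(1-1/q)n-\Omega(n/\sqrt{\log n})$ of *every* string of length $n$. No list of $2^{\sqrt n}$ strings improves the order of the second term.

The closest earlier work is in coding theory. Guruswami, Haeupler and Shahrasbi [5] determined the fractions of insertions and deletions that can be list decoded at positive rate. At distance $\epsilon$ from the boundary, their codes have rate $\exp(-\epsilon^{-10}\log^2(1/\epsilon))$. If a substitution is counted as a deletion and an insertion, their binary codes handle any fraction of edit errors below $1/3$. Upper bounds on the rate are given in [6]. Over two letters, each kind of error taken alone leaves a rate polynomial in $\epsilon$: see [7] for deletions and [8] for insertions.

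We show that the threshold for edit errors is $1-1/q$, and that near it an exponentially small rate is unavoidable. We know of no earlier upper bound on such a capacity that decays faster than every power of $\epsilon$.

Our lower bounds start from the oscillating strings of Bukh and Ma [9], and from the idea, used in [5], that one string cannot fluctuate strongly at many scales. Related arguments appear in [10, 11]. The main new ingredients are the covering strings of Section 3.2, the treatment of two letters in Section 4.3, and the amplification of Section 4.4.

Section 2 fixes the definitions. Sections 3 and 4 contain the positive and the negative result. Section 5 treats codes, and Section 6 concludes.

## 2 Definitions

### 2.1 Strings and Balls

The alphabet $\Sigma$ has a fixed size $q\ge2$. The constants $c,C>0$, and those hidden in $O(\cdot)$, depend on $q$ only and may change from line to line. We write $\log$ for $\log_2$.

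A *factor* of a string is a contiguous part of it, identified with its interval of positions. We write $|w|_a$ for the number of letters $a$ in $w$, and $u\preceq w$ if $u$ is a subsequence of $w$.

The edit distance $d$ charges 1 for each insertion, deletion or substitution. The ball $B_r(o)$ is $\{w\in\Sigma^\star: d(o,w)\le r\}$. As in [3], it is *good* if $r\le|o|$. We put

$$\alpha=2,\ \ \omega(\epsilon)=\epsilon^{-2}\ \text{ if } q\ge3,\qquad\quad \alpha=1,\ \ \omega(\epsilon)=\epsilon^{-1}\log^4(1/\epsilon)\ \text{ if } q=2 .$$

### 2.2 Queries

A membership query (Mq) asks whether a string belongs to the target. An equivalence query (Eq) submits a ball, and receives either Yes or a string on which this ball and the target differ. Hypotheses must be balls, since submitting the empty language would yield a member of the target at once.

### 2.3 The Advantage

**Definition 1 (Advantage).** Let $A(x,v)=(1-1/q)|x|-d(x,v)$. Let $A^*(x,u)$ be the maximum of $0$ and of $A(x,v)$ over all factors $v$ of $u$.

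Three standard facts will be used throughout.

- **(F1)** $A(x_1\cdots x_T,v)$ is the maximum of $\sum_k A(x_k,v_k)$ over all factorisations $v=v_1\cdots v_T$. We call the $v_k$ *pieces*.
- **(F2)** $A(x,v)\le|x|$. If $A(x,v)\ge0$, then $|x|/q\le|v|\le2|x|$.
- **(F3)** $d(a^L,v)=\max(L,|v|)-\min(L,|v|_a)$.

We also use two forms of Hoeffding's inequality [12]. A sum of $T$ independent variables in $[0,1]$ exceeds its mean by $s$ with probability at most $e^{-2s^2/T}$. For independent uniform signs $\tau_k$, we have $(\sum\tau_kc_k)^2>s\sum c_k^2$ with probability at most $2e^{-s/2}$.

## 3 Learning Large Balls

**Theorem 1.** *There are $c,\epsilon_0>0$ and a deterministic Learner, using Mq only and knowing nothing about the target, with the following property. For $0<\epsilon\le\epsilon_0$, it identifies every ball $B_r(o)$ with $|o|=n$ and $r\ge\lfloor(1-1/q-\epsilon)n\rfloor$ in time*
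$$(n+r+2)^{O(1)}\cdot 2^{\,n\,2^{-c/\epsilon^\alpha}} .$$

The main step is a covering result.

**Proposition 1.** *There is $c_0>0$ such that, for every $M\ge2$, one can list in time polynomial in $M$ a set $\mathcal C_M$ of $O(M^3)$ strings with the following property. Every $x\in\Sigma^M$ has some $w\in\mathcal C_M$ with $A(x,w)\ge c_0M/(\log M)^{1/\alpha}$.*

### 3.1 Patterns

Put $\eta=1/(2q^2)$ and $D=4q$.

**Definition 2 (Pattern).** A nonempty factor is *biased* if some letter has frequency at least $1/q+\eta$ in it. The *flanks* of a factor $B$ of length $\delta$ are the intervals $F$ and $F'$ of length $D\delta$ just before and just after it. We call $FBF'$ a *pattern of width $\delta$* if $\delta$ is a power of $D$, $B$ is biased, and neither flank is.

In a factor that is not biased, every letter has frequency above $1/q-(q-1)\eta>1/(2q)$. So each flank of a pattern contains every letter at least $\delta$ times.

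**Lemma 1.** *Every $x\in\Sigma^M$ contains either a biased factor of length at least $M/(8D)$, or disjoint patterns of total length at least $M/4$.*

*Proof.* Suppose that all biased factors are shorter than $M/(8D)$. Single letters are biased, so $M>8D\ge64$.

Take a position $t$ with $M/4\le t\le3M/4+1$. Start from $B_0=\{t\}$ and, as long as $B_i$ has a biased flank, let $B_{i+1}$ be such a flank. Then $|B_i|=D^i$, and $t$ is within distance $D^i$ of $B_i$. The flanks of $B_i$ stay within distance $(D+2)D^i<M/5$ of $t$, so they lie inside $x$. The process therefore stops at a pattern containing $t$.

Patterns thus cover at least $M/2$ positions. Order a minimal subcover by left endpoints. Its members of odd rank are disjoint, and so are those of even rank. One of these two families has total length at least $M/4$. ∎

### 3.2 The Covering Strings

Let $K$ be the least odd integer with $2^{K-1}\ge2M$, so that $2^K<16M$. For $0\le j<K$, let $\rho_j(t)=(-1)^{\lfloor t/2^j\rfloor}$. For $0\le\theta<2^K$ and $\xi\in\{\pm1\}^K$, consider the sequences

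$$W(t)=\operatorname{sign}\sum_{j<K}\xi_j\rho_j(t+\theta)\quad(q\ge3),\qquad\quad W(t)=\xi_j\rho_j(t+\theta),\ \ j<K\quad(q=2).$$

Given letters $a\ne b$, read $+1$ as $a$ and $-1$ as $b$. The set $\mathcal C_M$ consists of all prefixes of length at most $M$ of these sequences, together with all strings of length $M$ having at most three runs. It has $O(M^3)$ elements.

For $q\ge3$, the sequence $W$ has correlation about $1/\sqrt K$ with a square wave at every scale at once. A third letter never matches $W$, so deleting it from $x$ loses no agreement and lets us shift the alignment towards these correlations.

*Proof (of Prop. 1).* Suppose first that $x$ has a biased factor of length at least $M/(8D)$. Replace this factor, the part before it and the part after it by runs of their most frequent letters. The resulting string has advantage at least $\eta M/(8D)$.

Otherwise take the patterns of Lemma 1. If $q=2$, keep only those of one width, chosen so that their total length is at least $M/(4K)$.

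We shall delete $\delta$ letters from each pattern of width $\delta$, and compare the result letter by letter with a prefix $w$ of $W$. Whichever letters are deleted, each pattern faces a fixed *slot* of $2D\delta$ positions of $W$, and each remaining letter of $x$ faces a fixed position. If there are $Z$ agreements, then $A(x,w)\ge Z-M/q$. We choose $\theta$, $\xi$ and $(a,b)$ uniformly and independently.

For a pattern $P=FBF'$ of width $\delta$, let $j<K$ satisfy $2D\delta\le2^j<4D\delta$. The wave $\rho_j(\cdot+\theta)$ changes sign at most once on the slot. Let $s$ be the length of its first run there, and call $\theta$ *favourable* if $|s-D\delta|\le\eta\delta/4$. Each value $1\le s<2D\delta$ has probability $2^{-j}$. Hence $\theta$ is favourable with probability at least $\eta/(16D)$.

*Case $q\ge3$.* Put $g(a)=1$, $g(b)=-1$, and $g=0$ on the other letters. A letter $y$ facing position $t$ contributes $(g(y)^2+g(y)W(t))/2$ agreements. Since $W(t)$ has mean 0, a letter outside the patterns contributes $1/q$ on average.

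Fix a third letter, depending on $(a,b)$ only. Delete its first $\delta$ occurrences in $F$ to get $P^1$, or its first $\delta$ occurrences in $F'$ to get $P^2$. Let $Z_1,Z_2$ count the agreements of $P^1,P^2$ with the slot. The deleted letters have $g=0$, so both counts have mean $|P|/q$. Moreover
$$Z_1-Z_2=\tfrac12\sum_i\nu_iW(t_i),\qquad \nu_i=g(P^1_i)-g(P^2_i),$$
where $t_i$ is the $i$-th position of the slot. We have $|\nu_i|\le2$, $\sum_i\nu_i=0$, and
$$\sum_{i\le D\delta}\nu_i=|B|_a-|B|_b .$$

As $B$ is biased, the last quantity is at least $\eta\delta$ with probability at least $q^{-2}$. Suppose that this happens and that $\theta$ is favourable. Then
$$\Big|\sum_i\nu_i\rho_j(t_i+\theta)\Big|=2\Big|\sum_{i\le s}\nu_i\Big|\ge\eta\delta .$$
On the other hand,
$$\mathbb E_\xi[\xi_jW(t)]=\kappa\,\rho_j(t+\theta),\qquad \kappa=2^{1-K}\binom{K-1}{(K-1)/2}\ge\frac1{\sqrt{2K}} .$$
So $\mathbb E_\xi|Z_1-Z_2|\ge|\mathbb E_\xi[\xi_j(Z_1-Z_2)]|\ge\kappa\eta\delta/2$. It follows that
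$$\mathbb E\max(Z_1,Z_2)=|P|/q+\tfrac12\mathbb E|Z_1-Z_2|\ge|P|/q+c|P|/\sqrt K .$$
Taking the better option in each pattern gives $\mathbb EZ\ge M/q+cM/\sqrt K$.

*Case $q=2$.* All the patterns kept have the same $j$, and we use it to define $W$. The slot reads $y^s\bar y^{\,2D\delta-s}$, where $y$ is a uniform letter given $\theta$, and $\bar y$ is the other letter. Let $Z_1$ and $Z_2$ count the agreements of $P$ with
$$y^{s+\delta}\bar y^{\,2D\delta-s}\qquad\text{and}\qquad y^{s}\bar y^{\,2D\delta-s+\delta}.$$
Given $\theta$, both have mean $|P|/2$.

If $s\ge(D-1)\delta$, we obtain $Z_1$ agreements with the slot by deleting $\delta$ letters $\bar y$ from $F$. If $s\le(D+1)\delta$, we obtain $Z_2$ by deleting $\delta$ letters $y$ from $F'$. So some option is always available, and availability depends on $\theta$ only.

For favourable $\theta$, both options are available. Also, $|Z_1-Z_2|$ is the difference between the two letter counts on positions $s+1,\dots,s+\delta$ of $P$. This interval is $B$ shifted by at most $\eta\delta/4$, so $|Z_1-Z_2|\ge2\eta\delta-\eta\delta/2$. Hence $\mathbb EZ\ge M/2+cM/K$.

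In both cases some $w\in\mathcal C_M$ does as well as the average, and $K=O(\log M)$. ∎

### 3.3 The Learner

For $2\le M\le n$, cut $n$ positions into $\lfloor n/M\rfloor$ blocks, all of length $M$ except the last, whose length lies in $[M,2M)$. Let $\mathcal C_{n,M}$ be the list of all concatenations of one covering string per block. By Prop. 1 and (F1),
$$|\mathcal C_{n,M}|\le M^{Cn/M},\qquad \max_{w\in\mathcal C_{n,M}}A(o,w)\ge\frac{c_0\,n}{(\log2M)^{1/\alpha}}\quad\text{for all }o\in\Sigma^n.\tag{1}$$

**Algorithm 1** (identification from Mq; $a\neq b$ are fixed letters).

1. For $s=1,2,\dots$, query the first $s$ strings of $\Sigma^\star$ in order of length, and the first $s$ strings of each $\mathcal C_{n',M}$ with $2\le M\le n'\le s$. Stop at the first member $w$ of the target.
2. While some single insertion turns $w$ into a member, perform it. Then set $N=|w|$.
3. While some single deletion turns $w$ into a string $u$ such that $ua^{N-|u|}$ and $ub^{N-|u|}$ are both members, perform it.
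4. Output the centre $w$ and the radius $N-|w|$.

Learnability from one member is stated without proof in [3]. The two paddings of Step 3 are borrowed from the proof of Theo. 9 there.

**Lemma 2.** *From any $w\in B_r(o)$, Steps 2 to 4 output $(o,r)$ in time polynomial in $|o|+r$.*

*Proof.* If $o\not\preceq w$, an optimal alignment deletes or substitutes some letter of $o$. Inserting this letter at the corresponding place in $w$ does not increase the distance. If $o\preceq w$ and $|w|<|o|+r$, every insertion stays in the ball. No member is longer than $|o|+r$, so Step 2 ends with $o\preceq w$ and $N=|o|+r$.

A string of length $N$ is a member exactly when it is a supersequence of $o$. Write $o=o'o''$, where $o'$ is the longest prefix with $o'\preceq u$. If both tests of Step 3 succeed, then $o''\in a^\star\cap b^\star$, so $o''$ is empty. They thus both succeed exactly when $o\preceq u$, and Step 3 ends with $w=o$. ∎

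*Proof (of Theo. 1).* The case $n\le1$ is immediate. Otherwise let $M=\min(n,\lfloor2^{(c_0/\epsilon)^\alpha-1}\rfloor)$. By (1), the list $\mathcal C_{n,M}$ meets the target. Its length is $n^{O(1)}$ if $M=n$. If $M<n$, its length is at most $2^{n2^{-2c/\epsilon^\alpha}}$, for a suitable $c$ and all small $\epsilon$. Step 1 takes time polynomial in $n+|\mathcal C_{n,M}|$, which is within the stated bound when $\epsilon_0$ is small enough. Lemma 2 completes the proof. ∎

## 4 Smaller Balls Are Not Learnable

**Theorem 2.** *There are $C,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$, for $\gamma=2^{-C\omega(\epsilon)}$, and for all $n$ and $r\le(1-1/q-\epsilon)n$. Suppose that a randomised Learner, knowing $n$ and $r$, makes at most $Q$ queries of type Mq or Eq. Suppose that it identifies each $B_r(o)$ with $|o|=n$ with probability at least $1/2$, against every truthful Oracle. Then $Q\ge2^{\gamma n-2}-1$.*

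We derive this from the existence of a random centre that no fixed string is likely to approach.

**Proposition 2.** *With $\epsilon$ and $\gamma$ as above, for every $n$ there is a random $o\in\Sigma^n$ such that $\Pr[A(o,w)\ge\epsilon n]\le2^{1-\gamma n}$ for every string $w$.*

In this section $K$ is a large integer, to be chosen as a function of $\epsilon$, and $\Lambda=K^3$. We first make the advantage small on average, and then make exceptions exponentially unlikely.

### 4.1 Chains

A *chain* in a matrix is a sequence of entries whose row and column indices both strictly increase. For a nonnegative matrix $G$, let $\mathrm{Ch}(G)$ be the largest sum of a chain.

Given $u\in\Sigma^{3TM}$, append $2M$ arbitrary letters to it. Its *$M$-windows* are the factors $u_t$ of length $3M$ starting at position $(t-1)M+1$, for $1\le t\le3T$.

**Lemma 3.** *Let $x_1,\dots,x_T\in\Sigma^M$, $u\in\Sigma^{3TM}$ and $\beta\ge0$. Put $G_{k,t}=(A^*(x_k,u_t)/M-\beta)^+$. Then*
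$$A^*(x_1\cdots x_T,u)\le M\big(\beta T+q\,\mathrm{Ch}(G)\big).$$

*Proof.* Apply (F1) to a factor of $u$, and keep the pieces with positive advantage. By (F2), such a piece lies in $u_t$ if it starts in the $t$-th block of $M$ positions, and at most $q$ of them start in any one block. Taking every $q$-th piece splits them into $q$ chains. ∎

The next lemma is a weighted form of the usual first-moment bound for common subsequences [13].

**Lemma 4.** *Let $G$ be a random $T\times3T$ matrix with entries in $[0,1]$ and independent, identically distributed rows. Suppose that $T\ge K$, $\sigma\ge1/K$ and $\sum_t\mathbb E\,G_{1,t}^2\le3T\sigma^2$. Then $\mathrm{Ch}(G)\le C\sigma T\log K$, except with probability at most $2^{-T/K}$.*

*Proof.* Let $h=2^{-i}$ with $1\le i\le\lceil\log K\rceil$, and let $\ell=\lceil10\sigma T/h\rceil$. We have $\sum_t\Pr[G_{1,t}>h]\le3T\sigma^2/h^2$. The expected number of chains of $\ell$ entries above $h$ is thus at most
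$$\binom T\ell\frac{(3T\sigma^2/h^2)^\ell}{\ell!}\le\Big(\frac{3e^2T^2\sigma^2}{h^2\ell^2}\Big)^\ell\le4^{-\ell}.$$
As $\ell\ge10\cdot2^iT/K$, these bounds sum over $i$ to at most $2^{-T/K}$.

If no such chain exists, the entries in $(h,2h]$ contribute at most $20\sigma T$ to any chain. The entries not exceeding $1/K$ contribute at most $\sigma T$. ∎

### 4.2 Hiding a Scale

**Lemma 5.** *For $M=q2^K$, there is a random $x\in\Sigma^M$ with $\mathbb E\,(A^*(x,u)/M)^2\le C/K$ for every $u\in\Sigma^{3M}$.*

*Proof.* We begin with a discrete form of Jones's estimate for Lipschitz graphs [14]. Let $z$ be a string whose length is a power of 2. For a dyadic interval $U$ of $z$, let $\Delta(U)$ be the maximum of $\big||I|_a-|I|\,|U|_a/|U|\big|$ over all letters $a$ and intervals $I\subseteq U$. We claim that
$$\sum_U\Delta(U)^2/|U|\le C|z|.\tag{2}$$

For a dyadic $V$ of length at least 2, let $e_a(V)$ be the difference between the numbers of letters $a$ in its two halves. Expand the indicator of $a$ in the Haar basis of $U$, and sum over $I$. Apart from the constant term, at most two intervals $V$ of each length contribute, each by at most $|e_a(V)|/2$. So $\Delta(U)\le\sum_{k\ge0}\max_{a,V}|e_a(V)|$, where $V\subseteq U$ has length $2^{-k}|U|$. By Cauchy–Schwarz with weights $2^{-k/2}$,
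$$\frac{\Delta(U)^2}{|U|}\le C\sum_{k\ge0}2^{-k/2}\sum_{a}\ \sum_{V\subseteq U,\ |V|=2^{-k}|U|}\frac{e_a(V)^2}{|V|}.$$
Summing over $U$ gives (2), since $\sum_Ve_a(V)^2/|V|\le|z|$ by Bessel's inequality.

Now let $\Sigma=\{a_1,\dots,a_q\}$. For $0\le j<K$ and $L=2^j$, put $y_j=a_1^L\cdots a_q^L$ and $x_j=y_j^{M/(qL)}$. We take $x=x_j$ with $j$ uniform.

By (F3), $A(a^L,v)\le|I|_a-L/q$, where $I$ is the prefix of $v$ of length $\min(L,|v|)$. So, by (F1), every factor $v$ lying in a dyadic interval $U$ satisfies
$$A(y_j,v)\le\sum_a\Big(L\frac{|U|_a}{|U|}+\Delta(U)-\frac Lq\Big)=q\Delta(U).\tag{3}$$

For each $j$, fix a best factor of $u$ and an optimal factorisation of it against the copies of $y_j$. Keep the pieces with positive advantage. There are at most $M/(qL)$ of them, and their lengths lie in $[L,2qL]$.

Let $N$ be the power of 2 in $[4M,8M)$, and $N_j$ the one in $[4qL,8qL)$. Place $u$ inside a string $z$ of length $2N$, at a uniform offset in $[0,N)$. Each piece lies in a dyadic interval of length $N_j$ with probability at least $1/2$, and each such interval holds at most $8q$ pieces. By Cauchy–Schwarz and (3),
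$$A^*(x_j,u)^2\le\frac M{qL}\sum_{\text{pieces }v}A(y_j,v)^2\le CM\;\mathbb E\sum_{|U|=N_j}\frac{\Delta(U)^2}{|U|}.$$
The $N_j$ are distinct, so (2) gives $\sum_jA^*(x_j,u)^2\le CM^2$. ∎

### 4.3 The Case of Two Letters

Here $\Sigma=\{\pm1\}$. Shifting the alignment now has a cost, and we use it to show that a small fluctuation of $u$ earns only about its square.

**Lemma 6.** *Let $L$ be a multiple of $\Lambda$, let $N=\Lambda L$, and let $y=\tau_1^L\cdots\tau_\Lambda^L$ consist of $\Lambda$ runs of independent uniform letters. Fix $z\in\Sigma^{3N}$ and $m\in[-1,1]$. Cut $z$ into blocks of length $L/\Lambda$, and let $m+\varphi(t)$ be the mean of $z$ on the block containing $t$. Put*
$$p=1-|m|,\qquad H=\sum_t\frac{\varphi(t)^2}{p+|\varphi(t)|}\qquad(\text{with }0/0=0).$$
*Then $A^*(y,z)\le CH\log K+CN/K$, except with probability at most $K^{-2}$.*

*Proof.* Let $\psi(t)=\varphi(t)$ if $1\le t\le 3N$ and $|\varphi(t)|\le p$, and let $\psi(t)=0$ for all other integers $t$. Then
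$$\sum_t\psi(t)^2\le2pH,\qquad\sum_{t=1}^{3N}|\varphi(t)-\psi(t)|\le2H.$$

Consider the sums $\sum_{k=k_1}^{k_2}\tau_k\psi(kL+s)$ with $s\in\mathbb Z$. They vanish unless $-N<s\le3N$, and $\psi$ is constant on blocks, so there are at most $4\Lambda^4$ nontrivial ones. By Hoeffding's inequality, except with probability $K^{-2}$, all of them satisfy
$$\Big(\sum_{k=k_1}^{k_2}\tau_k\psi(kL+s)\Big)^2\le C\log K\sum_{k=k_1}^{k_2}\psi(kL+s)^2,\tag{4}$$
and moreover $|\sum_k\tau_k|\le C\sqrt{\Lambda\log K}$. Assume that this is so.

Take any factor $v$ of $z$, optimally cut into consecutive intervals $I_1,\dots,I_\Lambda$ of lengths $\ell_k$. Put $V=\sum_k|\ell_k-L|$. By (F1) and (F3),
$$2A(y,v)\le\sum_k\tau_k\sum_{t\in I_k}z_t-V .$$
Replacing $z_t$ by $m+\varphi(t)$ changes each inner sum by at most $4L/\Lambda$. Also $\tau_km\ell_k\le\tau_kmL+|m|\,|\ell_k-L|$. Therefore
$$2A(y,v)\le4L+L\Big|\sum_k\tau_k\Big|+2H+S-pV,\qquad S=\sum_k\sum_{t\in I_k}\tau_k\psi(t).\tag{5}$$

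Partition the pairs $(k,t)$ with $t\in I_k$ into maximal *diagonals* $\{(k,kL+s):k_1\le k\le k_2\}$. At most $L+(\ell_1-L)^+$ diagonals start at $k=1$. The number starting at a given $k>1$ is
$$|I_k\setminus(I_{k-1}+L)|\le(L-\ell_{k-1})^++(\ell_k-L)^+ .$$
So there are at most $L+V$ diagonals. Each $t$ occurs in at most one pair. By (4) and Cauchy–Schwarz,
$$S\le\sqrt{C(L+V)\,pH\log K}\le p(L+V)+CH\log K .$$
The term $pV$ cancels in (5). The terms without $H$ that remain are $O(L\sqrt{\Lambda\log K})=O(N/K)$. ∎

**Lemma 7.** *For $q=2$ and $M=\Lambda^{3K}$, there is a random $x\in\Sigma^M$ with $\mathbb E\,A^*(x,u)/M\le C(\log K)/K$ for every $u\in\Sigma^{3M}$.*

*Proof.* Choose $j$ uniformly with $0\le j<K$. Let $x$ consist of runs of length $L=\Lambda^{3j+1}$ of independent uniform letters.

For $0\le j\le K$, cut $u$ into blocks of length $\Lambda^{3j}$, and let $m_j(t)$ be the mean of the block containing $t$. For $j<K$, put
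$$H_j=\sum_{t=1}^{3M}\frac{(m_j(t)-m_{j+1}(t))^2}{1-|m_{j+1}(t)|+|m_j(t)-m_{j+1}(t)|}.$$

The function $\Psi(m)=(1+m)\ln(1+m)+(1-m)\ln(1-m)$ is bounded on $[-1,1]$, and $\Psi''(m)\ge1/(1-|m|)$. For $|m|<1$, Taylor's formula gives
$$\Psi(m+\varphi)-\Psi(m)-\Psi'(m)\varphi\ge\frac{\varphi^2}{2(1-|m|+|\varphi|)} .$$
Apply this with $m=m_{j+1}(t)$ and $m+\varphi=m_j(t)$. The linear terms cancel over each block of length $\Lambda^{3j+3}$, and blocks with $|m|=1$ contribute nothing. Thus $H_j\le2\sum_t(\Psi(m_j(t))-\Psi(m_{j+1}(t)))$, and
$$\sum_{j<K}H_j\le CM.\tag{6}$$

Now fix $j$. Cut $x$ into $T=M/N\ge\Lambda$ independent strings $y_k$ of length $N=\Lambda L$. Let $G_{k,t}=A^*(y_k,u_t)/N$, where the $u_t$ are the $N$-windows of $u$.

All but $6T/\Lambda$ windows lie inside a single block of length $\Lambda^{3j+3}=\Lambda N$. To these we apply Lemma 6, with $m$ the mean of that block. Their quantities $H$ sum to at most $3H_j$. Let $X$ be the 0–1 matrix marking the pairs $(k,t)$ for which Lemma 6 is applied and its bound fails. A chain uses each column at most once, so
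$$\mathrm{Ch}(G)\le CH_j(\log K)/N+CT/K+\mathrm{Ch}(X).$$
Lemma 4 with $\sigma=1/K$ gives $\mathbb E\,\mathrm{Ch}(X)\le CT(\log K)/K$. By Lemma 3, the mean of $A^*(x,u)$ given $j$ is at most $C(H_j+M/K)\log K$. Average over $j$ and use (6). ∎

### 4.4 Amplification

When independent blocks are concatenated, Lemma 4 charges the root mean square of the advantage, times $\log K$. This would lose a logarithm for $q\ge3$ and a square root for $q=2$. We first repeat each block a hidden number of times, so that the mean becomes the main term.

**Lemma 8.** *Let $y\in\Sigma^M$ be random, with $\mathbb E\,A^*(y,u)/M\le\mu$ and $\mathbb E\,(A^*(y,u)/M)^2\le\sigma^2$ for all $u\in\Sigma^{3M}$. Let $J\ge1$ and $M'=M\Lambda^J$. Then there is a random $x\in\Sigma^{M'}$ such that, for all $u\in\Sigma^{3M'}$,*
$$\mathbb E\big((A^*(x,u)/M'-\beta)^+\big)^2\le\sigma'^2,$$
*where $\beta=C\big(\mu+(\log K)/K\big)$ and $\sigma'=C\sigma(\log K)/\sqrt J+1/K$.*

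*Proof.* Choose $j$ uniformly with $0\le j<J$, and put $R=\Lambda^j$ and $T=\Lambda^{J-j}\ge\Lambda$. Let $x=y_1^R\cdots y_T^R$, where the $y_k$ are independent copies of $y$.

Fix $u$, with $M$-windows $u_t$ for $t\le3\Lambda^J$. Put $f_0(y,t)=A^*(y,u_t)/M$. Let $f_j(y,\cdot)$ be obtained by averaging $f_0(y,\cdot)$ over consecutive groups of $\Lambda^j$ indices. Let $\sigma_j^2$ be the mean of $(f_j-f_{j+1})^2$ over $y$ and a uniform $t$. These differences are orthogonal, so $\sum_{j<J}\sigma_j^2\le\sigma^2$.

Fix $j$. Let $G_{k,i}$ and $G'_{k,i}$ be the values of $f_j(y_k,\cdot)$ and $f_{j+1}(y_k,\cdot)$ on the $i$-th group of $R$ indices. Both matrices have size $T\times3T$.

Cut a factor of $u$ optimally into pieces $v_k$ facing the strings $y_k^R$, and keep those with positive advantage. Say that $v_k$ starts in the $i_k$-th block of $RM$ positions. By (F2), it meets at most three such blocks, and at most $q$ of the $i_k$ are equal. Cut $v_k$ further into $R$ pieces facing $y_k$. Among those with positive advantage, at most $q$ start in any block of $M$ positions. Hence
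$$A(y_k^R,v_k)\le qRM\,(G_{k,i_k}+G_{k,i_k+1}+G_{k,i_k+2}),$$
where entries outside the matrix count as 0. Splitting into chains, we obtain
$$\frac{A^*(x,u)}{M'}\le\frac{3q^2}T\,\mathrm{Ch}(G)\le\frac{3q^2}T\big(\mathrm{Ch}(|G-G'|)+\mathrm{Ch}(G')\big).\tag{7}$$

By Lemma 4, $\mathrm{Ch}(|G-G'|)\le C(\sigma_j+1/K)T\log K$, except with probability $2^{-K^2}$.

The matrix $G'$ consists of $3T/\Lambda$ groups of identical columns. Every chain extends to a nondecreasing map from the rows to these groups, and there are at most
$$\binom{T+3T/\Lambda}{3T/\Lambda}\le(e\Lambda)^{3T/\Lambda}\le e^{T/K^2}$$
such maps. Each map selects $T$ independent entries of mean at most $\mu$. By Hoeffding's inequality, $\mathrm{Ch}(G')\le(\mu+1/K)T$, except with probability $e^{-T/K^2}\le e^{-K}$.

Given $j$, the left side of (7) is thus at most $\beta+C\sigma_j\log K$ with probability at least $1-K^{-2}$. It never exceeds 1. Averaging over $j$, the mean square of its excess over $\beta$ is at most $C\sigma^2(\log K)^2/J+K^{-2}$. ∎

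*Proof (of Prop. 2).* Take $x$, $M'$, $\beta$ and $\sigma'$ from Lemma 8, with parameters specified below. Suppose that $n\ge KM'$. Let $o$ consist of $T=\lfloor n/M'\rfloor\ge K$ independent copies of $x$, followed by fewer than $M'\le n/K$ fixed letters.

By (F2), we may assume that $|w|\le2n\le3TM'$, and we pad $w$ to length $3TM'$. The final letters of $o$ add at most $n/K$ to the advantage. By Lemmas 3 and 4,
$$A(o,w)\le\epsilon' n,\qquad\epsilon'=\beta+C\sigma'\log K,$$
except with probability $2^{-T/K}\le2^{1-n/(KM')}$. For $n<KM'$, this last bound exceeds 1 and holds for any $o$. It remains to arrange $\epsilon'<\epsilon$ and $\log(KM')=O(\omega(\epsilon))$.

For $q\ge3$, Lemma 5 gives $\mu=\sigma=O(K^{-1/2})$. Take $J=\lceil\sqrt K\rceil$. Then
$$\epsilon'=O(K^{-1/2}+K^{-3/4}\log^2K)=O(K^{-1/2}),\qquad\log(KM')=O(K).$$
Choose $K=\lceil C/\epsilon^2\rceil$.

For $q=2$, Lemma 7 gives $\mu=O((\log K)/K)$. We may take $\sigma^2=\mu$, since $A^*/M\le1$. Take $J=K$. Then
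$$\epsilon'=O((\log K)^{5/2}/K),\qquad\log(KM')=O(K\log K).$$
Choose $K=\lceil\epsilon^{-1}\log^3(1/\epsilon)\rceil$, which gives $\epsilon'<\epsilon$ for small $\epsilon$. ∎

*Proof (of Theo. 2).* We use the Oracle of [2, 3], who answers an Eq with the centre of the hypothesis whenever this centre lies outside the target.

Fix the random bits of the Learner. Run it for at most $Q$ queries, answering No to every Mq and returning the centre to every Eq. Collect the strings queried, the centres submitted and the centre finally output, if any. These are at most $Q+1$ strings, and they do not depend on the target. If the target contains none of them, this run is the true one, and the Learner fails.

With $o$ drawn as in Prop. 2, the probability of success is therefore at most $(Q+1)2^{1-\gamma n}$. It must be at least $1/2$. ∎

## 5 Results for Codes

Let $\mathrm{Cap}(\rho)$ be the supremum of the rates $R$ with the following property. For all large $n$, some subset of $\Sigma^n$ of size at least $2^{Rn}$ has at most $n^{O(1)}$ members in each ball of radius $\rho n$.

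**Theorem 3.** *We have $\mathrm{Cap}(\rho)>0$ if and only if $\rho<1-1/q$. For all small $\epsilon>0$,*
$$2^{-C\omega(\epsilon)}\le\mathrm{Cap}(1-1/q-\epsilon)\le2^{-c/\epsilon^\alpha}.$$
*In particular, this capacity is $2^{-\Theta(1/\epsilon^2)}$ when $q\ge3$.*

*Proof.* For large $n$, the proof of Theo. 1 covers $\Sigma^n$ with at most $2^{n2^{-c/\epsilon^\alpha}}$ balls of radius $(1-1/q-\epsilon)n$. This gives the upper bound. At radius $(1-1/q)n$, the $q$ constant strings already give a cover.

For the lower bound, draw $\lceil2^{\gamma n/2}\rceil$ independent strings as in Prop. 2. Only the at most $q^{3n}$ balls with a centre of length at most $2n$ can contain any of them. For large $n$, the probability that some ball receives $\ell$ draws is at most $q^{3n}2^{-\gamma n\ell/3}$. This is below 1 for $\ell=\lceil10(\log q)/\gamma\rceil$. In a successful outcome no string is drawn $\ell$ times, so removing repetitions leaves a code of rate $\gamma/2-o(1)$. The first assertion follows by monotonicity. ∎

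## 6 Conclusion

Consider good balls with $|o|=n$ and $r=(1-1/q)n-t$. Taking $c/\epsilon^\alpha=\log n$ in Theo. 1, and $C\omega(\epsilon)\le\frac12\log n$ in Theo. 2, gives the following picture for large $n$.

| Criterion | $q=2$ | $q\ge3$ | Source |
|---|---|---|---|
| Polynomial time with Mq | $t\le cn/\log n$ | $t\le cn/\sqrt{\log n}$ | Theo. 1 |
| $2^{\Omega(\sqrt n)}$ queries needed with Mq and Eq | $t\ge Cn(\log\log n)^4/\log n$ | $t\ge Cn/\sqrt{\log n}$ | Theo. 2 |
| $-\log\mathrm{Cap}(1-1/q-\epsilon)$ | $\epsilon^{-1+o(1)}$ | $\Theta(\epsilon^{-2})$ | Theo. 3 |

For two letters, a factor $\log^4(1/\epsilon)$ separates the inner exponents, and we do not know whether it can be removed entirely. The codes of Theo. 3 are random, and explicit, efficiently decodable codes of the same rate remain to be found.

## References

1. Levenshtein, V.I.: Binary codes capable of correcting deletions, insertions, and reversals. Soviet Physics Doklady 10 (1966)
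2. Angluin, D.: Queries and concept learning. Machine Learning 2 (1988) 319–342
3. de la Higuera, C., Janodet, J.-C., Tantini, F.: Manuscript on the learnability of balls of strings in the Pac, query and identification in the limit paradigms, Saint-Étienne. Theorem numbers refer to this text. See also their paper Learning languages from bounded resources: the case of the DFA and the balls of strings. ICGI (2008)
4. Becerra-Bonache, L., de la Higuera, C., Janodet, J.-C., Tantini, F.: Learning balls of strings from edit corrections. JMLR 9 (2008) 1841–1870
5. Guruswami, V., Haeupler, B., Shahrasbi, A.: Optimally resilient codes for list-decoding from insertions and deletions. STOC (2020), arXiv:1909.10683
6. Haeupler, B., Shahrasbi, A.: Rate-distance trade-offs for list-decodable insertion-deletion codes. arXiv:2009.13307
7. Haeupler, B., Shahrasbi, A., Sudan, M.: Synchronization strings: list decoding for insertions and deletions. ICALP (2018)
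8. Con, R., Doron, D., Ribeiro, J.: The insertion list-decoding capacity and an improved bound on the deletion list-decoding capacity. arXiv:2607.03989
9. Bukh, B., Ma, J.: Longest common subsequences in sets of words. SIAM J. Discrete Math. 28 (2014)
10. Axenovich, M., Person, Y., Puzynina, S.: A regularity lemma and twins in words. J. Combin. Theory Ser. A 120 (2013)
11. Guruswami, V., He, X., Li, R.: The zero-rate threshold for adversarial bit-deletions is less than 1/2. FOCS (2021)
12. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
13. Chvátal, V., Sankoff, D.: Longest common subsequences of two random sequences. J. Appl. Probab. 12 (1975)
14. Jones, P.W.: Rectifiable sets and the traveling salesman problem. Invent. Math. 102 (1990)
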